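\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\vt}{\vartheta}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\Istar}{\mathcal{I}_\star}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pr}{pr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
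\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{standing}{Standing Assumption}

\title{Fully Efficient Conjugate Inference for Mixing\\ Hidden Markov Random Fields with Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood of a hidden Markov random field contains two intractable sums: the normalization constant, and the sum over hidden images. Conjugate generalized posteriors avoid the first sum for fully observed fields, but it has been unclear whether they can avoid both, and how much information this must cost. We show that under spatial mixing the cost can be made arbitrarily small, even when the noise is strong and its distribution is unknown and nonparametric. We construct a Gaussian posterior from a single image in linear time, without simulation or a learning rate. It contracts at the root-$n$ rate and has at least nominal asymptotic coverage at every temperature, including at phase transitions. Under mixing, as the matching set grows, its variance converges to the semiparametric information bound, and it approaches the exact Bayesian posterior in total variation on average over the prior. The key step is a completeness theorem: on $\Z^d$, every centered local statistic of the noisy image is a uniform limit of estimating functions that are exactly unbiased under all boundary conditions.
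\end{abstract}

\section{Introduction}

A \emph{hidden Markov random field} describes an image whose pixels carry unobserved, spatially dependent labels, each seen through independent noise. The hidden Ising and Potts models are standard in image segmentation and disease mapping \citep{besag86,green02}. Bayesian inference for them is harder than an ordinary doubly intractable problem. Besides the normalization constant, one must integrate out the labels and learn the noise distributions.

Generalized Bayesian inference replaces the likelihood by a loss \citep{bissiri16}, which can be chosen so that the normalization constant cancels \citep{matsubara22,matsubara24}. \citet{laplante25} found such a loss for discrete data, called \emph{log-ratio matching} (LRM), which is also quadratic in the natural parameter. Their posterior for an observed Ising or Potts image is therefore Gaussian. They conclude by asking how the \emph{matching set}, the set of configurations compared with the data, should be chosen for efficiency. They also ask how the method should be adapted to latent variables. Behind both lies a more basic question: can a conjugate posterior recover the exact posterior that it is meant to replace?

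With latent variables there is a reason to expect that it cannot. For an observed field, one gains efficiency by comparing configurations on a large block, given the labels on its boundary. For a hidden field those labels are unknown. They can be removed by unbiased deconvolution, but this can multiply the size of a function by a constant $\kappa>1$ for each boundary site. For a block of side $L$ in $\Z^d$, a factor $\kappa^{cL^{d-1}}$ then competes with a gain of only $e^{-c'L}$ from mixing. This comparison is unfavorable for strong noise when $d=2$, and for any noise when $d\ge3$.

This paper shows that the obstruction can be removed. We construct a sequence of conjugate posteriors, indexed by a level $j$ that controls the size of the matching set. Under rank conditions, and with no parametric form for the noise, they have three properties.
\begin{enumerate}[itemsep=1pt]
\item At each level, the posterior contracts at the root-$n$ rate and its credible ellipsoids have at least nominal asymptotic coverage. No mixing is needed (Theorem~\ref{thm:valid}).
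\item Under spatial mixing, its asymptotic variance converges as $j\to\infty$ to the semiparametric information bound of the full likelihood (Theorem~\ref{thm:eff}).
\item Under spatial mixing, it approaches the exact marginal posterior in total variation, on average over the prior. The prior on the noise may be nonparametric (Theorem~\ref{thm:bvm}).
\end{enumerate}
Mixing is required only of the hidden field, and not of its conditional law given the data. It holds, for example, for the planar Potts model at every temperature above the critical one.

The main new ingredient is Theorem~\ref{thm:complete}. Instead of deconvolving on the boundary of a block, we move the support of a statistic by a subcritical branching process. We deconvolve at a moment when the support is small compared with the number of steps already taken. Such a moment must come, since otherwise the support would grow exponentially, and there is no room for that in $\Z^d$.

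\section{Background}

We first define the model, and then review methods that avoid its normalization constant.

\subsection{Hidden Markov Random Fields}

The labels $X_v$, $v\in\Z^d$, take values in $[k]=\{1,\dots,k\}$, with $k\ge2$. Fix a finite nonempty symmetric set $\Nb\subset\Z^d\setminus\{0\}$ and let $R=\max_{v\in\Nb}|v|_\infty$. Two sites are neighbors if their difference lies in $\Nb$. For finite $U$ write $\partial U=(U+\Nb)\setminus U$ and $\bar U=U\cup\partial U$. Each clique $\Delta$ has a real, translation-invariant potential $\Phi_\Delta=\theta^\top T_\Delta+\Phi^0_\Delta$, depending on $x_\Delta$, where $\theta\in\R^p$. The conditional laws of the field are
\[
\gamma_U(x_U\mid x_{\partial U})\propto\exp\sum_{\Delta\cap U\ne\emptyset}\Phi_\Delta(x_\Delta).
\]
We also write $\gamma_UG$ for the average of a function $G(x)$ over $x_U$ under this law. Then $\gamma_S\gamma_U=\gamma_S$ for $U\subseteq S$.

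Let $\Lambda$ be a cube of $n$ sites. A law of $X_\Lambda$ is \emph{compatible} with $\theta$ if its conditional law on $U$, given the other sites, is $\gamma_U$ whenever $\bar U\subseteq\Lambda$. This includes free, periodic and fixed boundary conditions, and all infinite-volume Gibbs measures. Given $X$, the observations $Y_v$ are independent with laws $F_{X_v}$ on a standard Borel space. We observe $Y_\Lambda$ once and wish to infer $\theta$. The \emph{emission laws} $F=(F_1,\dots,F_k)$ may be known or unknown. A fully observed field is the known case with $F_a=\delta_a$.

A function is \emph{local} if it depends on finitely many sites, and $g_v$ denotes the translate of $g$ by $v$. For a stationary field with summable covariances, we write
\begin{equation}\label{eq:inner}
\langle g,g'\rangle=\sum_{v\in\Z^d}\Cov(g,g'_v),\qquad \|g\|^2=\langle g,g\rangle .
\end{equation}
For vector-valued functions, $\langle g,g'\rangle$ is the matrix of inner products.

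\subsection{Inference Without Normalization Constants}

The LRM loss regresses the model's log-ratios $\log\{\gamma_{\{0\}}(a'\mid z)/\gamma_{\{0\}}(a\mid z)\}$, which are affine in $\theta$, on their empirical counterparts. On lattices it is related to the least squares estimator of \citet{derin87}. The theory of \citet{laplante25} concerns independent, fully observed samples. In that setting \citet{takenouchi17} gave efficient estimators that avoid the normalization constant, and \citet{wang26} obtained calibration without a learning rate. For one observed image, \citet{janzura97} studied the efficiency of block versions of the pseudo-likelihood of \citet{besag75}. \citet{comets98} proved a central limit theorem for conditionally centered fields that needs no mixing.

Less is known when the field is hidden. \citet{frigessi90} treated the planar Ising model under random flips, and \citet{comets92} proved consistency of maximum likelihood. \citet{goel19} used unbiased deconvolution to learn Ising models from independent samples with known flip rates. \citet{lee25} developed efficiency theory for Gaussian emissions with mean-field labels, and note that lattices require other methods.

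For $d=1$, nonparametric emissions are identifiable \citep{gassiat16} and spectral estimators are available \citep{hsu12}. \citet{moss24} obtained semiparametric efficiency for hidden Markov chains by refining a partition of the observation space, a device that we also use. Their method relies on the likelihood of the binned data, which is tractable for a chain. We know of no semiparametrically efficient procedure for $d\ge2$, even with unlimited computation.

\section{Methodology}\label{sec:method}

This section defines the estimating functions associated with a matching set and states that they are complete. We then give a pilot estimator and the conjugate posterior.

Fix nested finite partitions $\Pa_1,\Pa_2,\dots$ that generate the $\sigma$-field of the observation space, and assume that each cell is charged by some $F_a$. For a finite observation space, all of them may be the partition into points. Let $Y^j_v$ be the cell of $\Pa_j$ containing $Y_v$, and let $O_j(y,a)=F_a(y)$ for $y\in\Pa_j$. Write $O^+=(O^\top O)^{-1}O^\top$. Let $e$ be the lexicographically largest element of $\Nb$, and put
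\[
S_0=\{0\}\cup\Nb,\qquad S_j=[-jR,jR]^d\cap\Z^d\quad(j\ge1).
\]

\begin{standing}
The following conditions hold throughout.
\begin{enumerate}[label=\textbf{(\arabic*)},itemsep=1pt]
\item The map $\theta\mapsto\gamma_{\{0\}}$ is injective.
\item The matrix $O_1$ has rank $k$.
\item If $F$ is unknown, then the $F_a$ are mutually absolutely continuous, and the $k\times k$ matrix $\gamma_{\{0,e\}}(\cdot,\cdot\mid x)$ is invertible for every $x$. Moreover, the entries of $\zeta^\top O_1$ are strictly increasing for a known vector $\zeta\in\R^{\Pa_1}$.
\end{enumerate}
\end{standing}

Part (2) holds for a sufficiently fine first partition exactly when the $F_a$ are linearly independent. The invertibility in Part (3) is the analog of an invertible transition matrix in a hidden Markov chain. Some dependence is necessary, since independent labels reveal only a mixture of the $F_a$. The vector $\zeta$ fixes the names of the labels.

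\subsection{Matching Identities and Their Completeness}

At level $j$, the matching set of a configuration consists of all configurations that agree with it outside a translate of $S_j$. The single-site matching set of \citet{laplante25} corresponds to replacing $S_j$ by $\{0\}$.

\begin{definition}[Matching Identities]
The space $\K_j$ consists of all functions $f$ of the binned pattern $Y^j_{\bar S_j}$ such that $\gamma_{S_j}\E[f\mid X]=0$.
\end{definition}

These spaces increase with $j$, and their elements have mean zero whatever the labels outside $S_j$ may be. They have an explicit spanning set. Let $\vt=(\theta,\eta)$, where $\eta$ lists the free entries of $O_j$, and $\eta$ is absent if $F$ is known. For a pattern $y$ on $\bar S_j$ and labels $w$ on $\partial S_j$, set $x_{\partial S_j}=w$ and define
\[
\bP_\vt(y,w)=\sum_{x_{S_j}}\gamma_{S_j}(x_{S_j}\mid w)\prod_{v\in\bar S_j}O_j(y_v,x_v),
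\qquad
\mathbf L_\vt(w,y)=\prod_{v\in\partial S_j}O_j^+(w_v,y_v).
\]
Then $\mathbf L_\vt\bP_\vt=\bI$ and $\K_j=\{f:f^\top\bP_\vt=0\}$. Put $\Psi_\vt=\bI-\bP_\vt\mathbf L_\vt$, and let $\psi_\vt(y)$ be its column indexed by $y$. Since $\Psi_\vt\bP_\vt=0$, the components of $\psi_\vt$ lie in $\K_j$. Conversely, $f=f^\top\psi_\vt$ for $f\in\K_j$. All sums involved are over one window.

To state our mixing condition, tile $\Z^d$ by cubic \emph{blocks} of side $b\ge R$, and measure sup-norm distance between blocks in block units. For a block $z$, let $\mathrm{Box}(z)$ be the union of the blocks at distance less than $\ell$ from $z$. The \emph{shell} of $z$ consists of the $M=(2\ell+1)^d-(2\ell-1)^d$ blocks at distance exactly $\ell$. Define
\begin{equation}\label{eq:eps}
\varepsilon(\theta)=\max_{U,\,x}\Big\{1-\sum_{\sigma\in[k]^z}\ \min_{x':\,x'=x\text{ on }\mathrm{Box}(z)\setminus U}\gamma_U(X_z=\sigma\mid x')\Big\},
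\end{equation}
where $U$ ranges over unions of blocks with $z\subseteq U\subseteq\mathrm{Box}(z)$. This measures the influence of the shell on the central block.

\begin{assumption}[Spatial Mixing]\label{ass:mix}
There are $b\ge R$ and $\ell\ge1$ with $M\varepsilon(\theta)<1$.
\end{assumption}

The condition is open in $\theta$. It follows from strong spatial mixing on unions of blocks \citep{mo94}, which makes $\varepsilon(\theta)$ exponentially small in $\ell$. It implies that the Gibbs measure is unique (Lemma~\ref{lem:mix}). Whenever Assumption~\ref{ass:mix} is imposed, we take $X$ to have this stationary law.

\begin{theorem}[Matching Identities Are Complete]\label{thm:complete}
Suppose Assumption~\ref{ass:mix} holds, and let $g$ be a function of finitely many binned observations. There are $C,c>0$ and functions $f_j\in\K_j$ such that
\[
\|g-\E g-f_j\|_\infty\le Ce^{-cj}\qquad\text{for all }j\ge1.
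\]
\end{theorem}

The proof is in Appendix~\ref{app:complete}. The matrix $O_1$ may be arbitrarily close to singular; this changes only $C$ and $c$. The mean $\E g$ depends on the whole lattice, and is normally found by simulation. The theorem says that the moment equation based on $g$ can be replaced, with arbitrarily small loss, by an exact equation involving one window.

\subsection{A Pilot Estimate from Log-Ratio Matching}

Fix $j$. Let $\Lambda'=\{v:v+\bar S_j\subseteq\Lambda\}$, and let $\hat Q$ be the vector of relative frequencies of the patterns $Y^j_{v+\bar S_j}$, $v\in\Lambda'$. If $F$ is known, set $\tilde O=O_j$. Otherwise regard $\zeta$ as a vector on $\Pa_j$ and proceed as follows.
\begin{enumerate}[itemsep=1pt]
\item Arrange the marginal of $\hat Q$ on $S_0$ as a matrix with rows indexed by the cell at site $0$. Let $\bE$ contain its $k$ leading left singular vectors.
\item Arrange the marginal on $\bar S_0$ as a matrix with rows indexed by the pattern on $S_0$. Let $\mathbf R$ be the orthogonal projector onto its $k^{|\Nb|}$ leading left singular vectors.
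\item Solve the least squares problem
\[
\min_{\bH\in\R^{k\times k}}\ \big\|(\bI-\mathbf R)(\bE\bH\bE^\top)_e\,\mathbf R\big\|_{\mathrm F}^2+\big|\mathbf 1^\top\bE\bH-\zeta^\top\bE\big|^2,
\]
where $(\cdot)_e$ acts on the tensor factor of site $e$.
\item Order the eigenvectors $\mathbf h_a$ of $\bH$ by increasing eigenvalue, and let the columns of $\tilde O$ be $\bE\mathbf h_a/\mathbf 1^\top\bE\mathbf h_a$.
\end{enumerate}
In either case, put $\tilde q=(\tilde O^+)^{\otimes S_0}\hat Q_{S_0}$, and let $\tilde\theta$ minimize the quadratic LRM loss
\begin{equation}\label{eq:lrm}
\sum_{z\in[k]^{\Nb}}\sum_{a,a'}\tilde q(a,z)\left(\log\frac{\gamma_{\{0\}}(a'\mid z)}{\gamma_{\{0\}}(a\mid z)}-\log\frac{\tilde q(a',z)}{\tilde q(a,z)}\right)^2 .
\end{equation}
Write $\tilde\vt=\Xi(\hat Q)$ for the result.

\begin{proposition}[Exact Recovery from Local Patterns]\label{prop:pilot}
For every strictly positive vector $\varrho$ on $[k]^{\partial S_j}$, the map $\Xi$ is well defined and smooth near $\bP_\vt\varrho$, and $\Xi(\bP_\vt\varrho)=\vt$.
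\end{proposition}

The proof is in Appendix~\ref{app:pilot}. The boundary law $\varrho$ is arbitrary, which is why phase transitions will not affect the rate of convergence.

\subsection{The Conjugate Posterior}

We linearize the matching identities at the pilot. Let $\hat\bD=-\nabla_\vt(\Psi_\vt\hat Q)|_{\vt=\tilde\vt}$ and
\[
\hat\Omega=\frac1{|\Lambda'|}\sum_{u\approx v}\psi_{\tilde\vt}(Y^j_{u+\bar S_j})\,\psi_{\tilde\vt}(Y^j_{v+\bar S_j})^\top+\frac1j\diag(\hat Q),
\]
where $u\approx v$ means that $u,v\in\Lambda'$ and their windows intersect. With $\hat r(\vt)=\Psi_{\tilde\vt}\hat Q-\hat\bD(\vt-\tilde\vt)$, define
\[
\hat{\mathcal L}_n(\theta)=\min_\eta\ \tfrac12\,\hat r(\theta,\eta)^\top\hat\Omega^{-1}\hat r(\theta,\eta).
\]

\begin{definition}[The Level-$j$ Posterior]
For a nondegenerate Gaussian prior $\pi=N(\mathbf m,\mathbf C)$, the level-$j$ posterior is $\hat\pi_j(\theta)\propto\exp\{-n\hat{\mathcal L}_n(\theta)\}\pi(\theta)$.
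\end{definition}

Let $\hat\bA=(\hat\bD^\top\hat\Omega^{-1}\hat\bD)^{-1}\hat\bD^\top\hat\Omega^{-1}$. Let $\hat\theta$ be the $\theta$-component of $\tilde\vt+\hat\bA\Psi_{\tilde\vt}\hat Q$, and $\hat\bV$ the $\theta$-block of $(\hat\bD^\top\hat\Omega^{-1}\hat\bD)^{-1}$. Completing the square gives
\[
\hat\pi_j=N(\mathbf m_n,\mathbf C_n),\qquad
\mathbf C_n=(\mathbf C^{-1}+n\hat\bV^{-1})^{-1},\qquad
\mathbf m_n=\mathbf C_n(\mathbf C^{-1}\mathbf m+n\hat\bV^{-1}\hat\theta).
\]
If a step is undefined or $\hat\Omega$ is not positive definite, set $\hat\theta=0$ and $\hat\bV=\bI$. The probability of this event tends to zero.

This last stage is the classical one-step generalized method of moments \citep{hansen82}, read as a quasi-posterior \citep{ch03}. Its efficiency is limited by the moments supplied to it, and Theorem~\ref{thm:complete} is what removes that limit.

\subsection{Hyperparameter Selection}

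The learning rate equals one, so no bootstrap is needed. Given the partitions, the only choice is $j$. Every fixed level is asymptotically valid, and increasing $j$ serves only to improve efficiency. For fixed $j$ the computation consists of counting patterns, in time $O(n)$, and of linear algebra whose size does not depend on $n$. That size is exponential in $|\bar S_j|$, so $j$ can grow only slowly with $n$.

\section{Examples}

We verify the assumptions for the lattice models of \citet{laplante25}, and then show that the single-site matching set does not suffice.

\subsection{Hidden Ising and Potts Models}

For the nearest-neighbor Potts model with coupling $\theta$ and any external field, $\gamma_{\{0,e\}}$ is a positive diagonal rescaling of $(e^{\theta 1\{a=a'\}})_{a,a'}$. This matrix has eigenvalues $e^\theta-1$ and $e^\theta+k-1$. The invertibility condition therefore holds for every $\theta\ne0$. The Ising model is the case $k=2$.

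Strong spatial mixing on unions of blocks, and hence Assumption~\ref{ass:mix}, holds for every model with $d=1$ and under Dobrushin's condition. It holds for the ferromagnetic Ising model above the critical temperature, in any dimension and external field \citep{ding23}. For $d=2$ it follows from exponential weak mixing \citep{mos94}. This covers the zero-field ferromagnetic Potts model above the critical temperature \citep{alexander98,beffara12}, and the ferromagnetic Ising model in a nonzero field at every temperature \citep{schonmann95}.

\subsection{The Single-Site Matching Set}

For scalar $\theta$, an estimating function $f$ carries information $(\partial_\theta\E f)^2/\|f\|^2$ per site, where $f$ is held fixed in the derivative. This is the inverse of its sandwich variance.

\begin{proposition}[Single-Site Matching Can Be Arbitrarily Inefficient]\label{prop:single}
Consider the zero-field Ising model on $\Z^2$, with labels $\pm1$ and a coupling $\theta>0$ satisfying Assumption~\ref{ass:mix}. Suppose each label is flipped with known probability $(1-\rho)/2$. As $\rho\downarrow0$, the statistic $Y_0Y_e$ carries information at least $c\rho^4$. Every nonzero function $f(Y_{S_0})$ with $\gamma_{\{0\}}\E[f\mid X]=0$ satisfies $(\partial_\theta\E f)^2\le C\rho^8\|f\|^2$, with $C$ independent of $f$.
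\end{proposition}

The proof is in Appendix~\ref{app:single}. Deconvolving single-site identities on $S_0$ thus gives relative efficiency $O(\rho^4)$, however they are weighted. By Theorem~\ref{thm:eff} below, larger matching sets bring the efficiency arbitrarily close to one for every $\rho>0$.

\section{Theoretical Assessment}

We first establish validity without mixing. We then identify the information in the full likelihood and compare $\hat\pi_j$ with it. The proofs are in Appendices~\ref{app:valid}--\ref{app:bvm}.

\begin{theorem}[Validity at Every Temperature]\label{thm:valid}
Fix $j\ge1$ and $\delta\in(0,1)$. Along any sequence of laws compatible with $\theta$, we have $\mathbf m_n-\theta=O_P(n^{-1/2})$, and $n\mathbf C_n$ and its inverse are $O_P(1)$. Moreover,
\[
\liminf_{n\to\infty}\ \mathbb P\big\{(\theta-\mathbf m_n)^\top\mathbf C_n^{-1}(\theta-\mathbf m_n)\le\chi^2_{p,1-\delta}\big\}\ge1-\delta .
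\]
\end{theorem}

Now suppose Assumption~\ref{ass:mix} holds. Let $\mathcal H$ be the Hilbert space generated by the square-integrable local functions of $(X,Y)$ under \eqref{eq:inner}. Let $\pr$ be the projection onto the closed subspace $\mathcal H_Y$ generated by local functions of $Y$. Changes in $\theta$ are represented by $T=\sum_{\Delta\ni0}T_\Delta/|\Delta|$.

To represent changes in $F$, put $\bar F=k^{-1}\sum_aF_a$ and $\lambda_a=dF_a/d\bar F\le k$. If $F$ is unknown, let
\[
\G=\Big\{h\in L^2(\bar F)^k:\int h_a\,d\bar F=0\text{ for all }a\Big\},
\]
with norm $|h|$. If $F$ is known, let $\G=\{0\}$. For $h\in\G$ define
\[
\tilde h=\frac{\sum_a\gamma_{\{0\}}(a\mid X_\Nb)\,h_a(Y_0)}{\sum_a\gamma_{\{0\}}(a\mid X_\Nb)\,\lambda_a(Y_0)} .
\]
Call $h$ \emph{proper} if $|h_a|\le C\lambda_a$ for some $C$ and all $a$. Proper directions are dense in $\G$, by truncation and recentering, because $\lambda_a>0$ almost everywhere when $F$ is unknown. For $\alpha\in\R^p$ and proper $h$, write $u=\alpha^\top T+\tilde h$. Let $s_n(u)$ be the score at $s=0$ of the whole unbinned image along the submodel $(\theta+s\alpha,\ F_a+sh_a\bar F)$.

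\begin{lemma}[Fisher Information Rate]\label{lem:fisher}
Under Assumption~\ref{ass:mix}, $n^{-1}\E s_n(u)^2\to\|\pr u\|^2$.
\end{lemma}

The efficient information per site is the smallest information among these submodels. It is therefore the matrix $\Istar$ given by
\[
\alpha^\top\Istar\alpha=\inf_{h\in\G}\|\pr(\alpha^\top T+\tilde h)\|^2 .
\]
Its inverse is the semiparametric Cram\'er--Rao bound. For known $F$, $\Istar$ is the ordinary Fisher information per site.

\begin{theorem}[Efficiency]\label{thm:eff}
Suppose Assumption~\ref{ass:mix} holds. Then $\Istar$ is invertible. For each $j$ there are matrices $\Istar^{-1}\preceq\bV_j'\preceq\bV_j$ such that, as $n\to\infty$,
\[
\sqrt n(\mathbf m_n-\theta)\xrightarrow{d}N(0,\bV_j'),\qquad n\mathbf C_n\xrightarrow{p}\bV_j .
\]
Moreover, $\bV_j\to\Istar^{-1}$ as $j\to\infty$.
\end{theorem}

Finally, let $\Pi$ be a prior on $(\theta,F)$, concentrated on parameters that satisfy the Standing Assumption and Assumption~\ref{ass:mix}. Call $\Pi$ \emph{regular} if, for every $i$, the vector consisting of $\theta$ and the free entries of $O_i$ has a conditional Lebesgue density given the within-cell laws $\{F_a(\cdot\mid y):a\in[k],\,y\in\Pa_i\}$. For known $F$, we require only that $\theta$ have a density. For a finite observation space, any prior with a density is regular. A nonparametric example combines a density for $\theta$ with independent P\'olya trees on $(\Pa_i)$ whose draws have positive densities, conditioned on the two assumptions.

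\begin{theorem}[Agreement with the Exact Posterior]\label{thm:bvm}
Let $\Pi$ be regular, and let $\E_\Pi$ denote expectation under its prior predictive law. Then
\[
\limsup_{n\to\infty}\ \E_\Pi\,d_{\mathrm{TV}}\big(\Pi(\theta\in\cdot\mid Y_\Lambda),\ \hat\pi_j\big)
\le\int\min\Big\{1,\sqrt{\tr(\bV_j\Istar)-p}\Big\}\,d\Pi ,
\]
and the right side tends to zero as $j\to\infty$.
\end{theorem}

In particular, for each regular prior, a sufficiently slow sequence $j_n\to\infty$ makes the expected distance tend to zero. The computation then has size $n^{1+o(1)}$ and uses no simulation.

\section{Conclusion}

For mixing lattice models, conjugacy and freedom from the normalization constant cost no first-order information. This remains true when the labels are hidden by strong, unknown noise. The same procedure stays valid, though possibly conservative, when mixing fails.

Three limitations remain. Efficiency is not proved at criticality or under phase coexistence. With more than one Gibbs measure, the uniform approximation of Theorem~\ref{thm:complete} is impossible, so a weaker norm would be needed. Next, Theorem~\ref{thm:bvm} is an average over the prior, whereas Theorems~\ref{thm:valid} and~\ref{thm:eff} hold at each parameter. Finally, the results are asymptotic, and we report no experiments. Enumerating all patterns is impractical except for very small windows. The proof of Theorem~\ref{thm:complete} is constructive, and may help in choosing a short list of identities instead.

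\newpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

Appendix~\ref{app:erase} constructs the branching process and derives the consequences of mixing. Appendix~\ref{app:proofs} proves the results of the main text. The positive constants $c$ and $C$ may change from line to line.

\section{An Erasure Process}\label{app:erase}

Suppose Assumption~\ref{ass:mix} holds, and fix $\varepsilon$ with $\varepsilon(\theta)<\varepsilon<1/M$. The same $\varepsilon$ works in a neighborhood of $\theta$. The step below applies the recursion in the perfect sampler of \citet{anand22} to a function.

Let $G$ depend on the labels in a finite set $\mathcal A$ of blocks, and let $z\in\mathcal A$. Let $U$ be $\mathrm{Box}(z)$ with the other blocks of $\mathcal A$ removed. Normalize the minimum in \eqref{eq:eps} to a probability kernel $p'$. Then
\[
\gamma_U(X_z=\sigma\mid x)=(1-\varepsilon)p'(\sigma\mid x)+\varepsilon p''(\sigma\mid x)
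\]
for a probability kernel $p''$. Here $p'$ depends only on $\mathcal A\setminus\{z\}$. Since $b\ge R$, the kernel $p''$ depends only on $\mathcal A\setminus\{z\}$ and the shell of $z$. Averaging $G$ over block $z$ with these kernels gives functions $G'$ and $G''$, bounded by $\|G\|_\infty$, such that
\begin{equation}\label{eq:step}
\gamma_UG=(1-\varepsilon)G'+\varepsilon G''.
\end{equation}

A \emph{step} at $z$ tosses an independent coin. With probability $1-\varepsilon$, it replaces $G$ by $G'$ and removes $z$ from $\mathcal A$. Otherwise it replaces $G$ by $G''$, removes $z$, and adds the shell of $z$. A \emph{round} performs one step, in lexicographic order, at each block that was present when the round began.

Let $G_t$ be the function after $t$ rounds and $N_t$ the number of blocks. If $N_t=0$ then $G_t$ is constant. The number of steps taken is $W_t=N_0+\dots+N_{t-1}$. Write $\mathsf P$ and $\mathsf E$ for probability and expectation over the coins. The process has four properties.
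\begin{enumerate}[label=(E\arabic*),itemsep=2pt]
\item All blocks involved in the first $t$ rounds lie within distance $t\ell$ of the initial set. Hence $N_t\le N_0(2t\ell+1)^d$.
\item Every block present after a round was added during it. Hence $\mathsf EN_t\le N_0(M\varepsilon)^t$.
\item There is $\beta>0$ with $\mathsf P(W_\infty>m)\le Ce^{-2\beta m}$, where $C$ depends on $N_0$. Indeed, after $m$ steps there are at most $N_0-m+M\,\mathrm{Bin}(m,\varepsilon)$ blocks, and Hoeffding's inequality applies because $M\varepsilon<1$.
\item Let $S$ be a finite set containing all blocks within distance $t\ell$ of the initial set. For every stopping time $\tau\le t$, we have $\gamma_S\mathsf EG_\tau=\gamma_SG_0$. Indeed, \eqref{eq:step} and $\gamma_S\gamma_U=\gamma_S$ show that $\gamma_SG_s(x)$, $s\le t$, is a martingale for each $x$.
\end{enumerate}

\begin{lemma}[Consequences of Mixing]\label{lem:mix}
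Under Assumption~\ref{ass:mix} the Gibbs measure is unique, and hence stationary. The following hold with constants that are locally uniform in $\theta$ and do not depend on $F$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item If $g,g'$ depend on $(X,Y)$ on finite sets $A,A'$ at distance $r$, then
\[
|\Cov(g,g')|\le C|A|^{1/2}e^{-cr}(\Var g\,\Var g')^{1/2}.
\]
\item If $g$ depends on a cube of side $L$, then $\|g\|^2\le c_LL^d\Var g$, where $c_L$ is bounded and $c_L\to1$.
\item For $h\in\G$ we have $\E\tilde h^2+\|\tilde h\|^2\le C|h|^2$. For square-integrable local $g(Y)$, the number $\E[g\tilde h_v]$ is the expectation of $g$ computed with the emission laws $F_a$ at site $v$ replaced by the signed measures $h_a\bar F$.
\item For bounded local $g(Y)$, the mean $\E g$ is continuously differentiable in $\theta$. Its derivative along the submodel $u=\alpha^\top T+\tilde h$ is $\langle g,u\rangle$.
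\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ depend on the labels in $A$, and let $S$ contain the $r$-neighborhood of $A$. Apply (E2) and (E4) with a deterministic $t$ proportional to $r$. This gives
\begin{equation}\label{eq:osc}
\sup_{x,x'}|\gamma_SG(x)-\gamma_SG(x')|\le C|A|e^{-cr}\|G\|_\infty ,
\end{equation}
and uniqueness follows.

(a) The inequality of \citet{ibragimov62} states that if $|\mathbb P(B\mid B')-\mathbb P(B)|\le\phi$ for all events $B,B'$ in two $\sigma$-fields, then correlations between these $\sigma$-fields are at most $2\sqrt\phi$. With \eqref{eq:osc}, this proves (a) for functions of $X$. For disjoint supports, $\Cov(g,g')=\Cov(\E[g\mid X],\E[g'\mid X])$, which gives the general case. In particular \eqref{eq:inner} converges, and $\|g\|^2$ is the limiting variance per site of $\sum_vg_v$.

(b) Let $L'=L+\lceil\sqrt L\rceil$. Split $\sum_vg_v$ according to the cosets of $L'\Z^d$. Minkowski's inequality gives $\|g\|^2\le(L')^d\sum_{v\in L'\Z^d}\Cov(g,g_v)$. By (a), the terms with $v\ne0$ sum to $o(1)\Var g$.

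(c) The denominator of $\tilde h$ is bounded below, since $\sum_a\lambda_a=k$. The law of $Y_0$ is at most $k\bar F$. These facts and (b) give the bound. Given $X$ and $Y$ off $v$, the density of $Y_v$ with respect to $\bar F$ is the denominator of $\tilde h_v$. This proves the second assertion, and also that $\E\tilde h=0$.

(d) The derivative in $F$ follows from (c) and the product rule. For $\theta$, put $G=\E[g\mid X]$ and let $S$ be a large centered cube with fixed boundary labels. Then $\nabla_\theta\gamma_SG=\sum_{\Delta\cap S\ne\emptyset}\Cov_{\gamma_S}(G,T_\Delta)$. Apply \eqref{eq:osc} to the largest centered cube that misses $\Delta$. It shows that each term is at most $Ce^{-c\,\mathrm{dist}(\Delta,0)}$, uniformly in $S$ and locally uniformly in $\theta$. Each term also converges locally uniformly as $S\uparrow\Z^d$, by \eqref{eq:osc}. The derivatives therefore converge locally uniformly to $\langle G,T\rangle=\langle g,T\rangle$.
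\end{proof}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Theorem~\ref{thm:complete}}\label{app:complete}

\begin{proof}
For a function $G$ of the labels on a finite set $A$, define its deconvolution
\[
G^\sharp=\sum_{x_A}G(x_A)\prod_{v\in A}O_1^+(x_v,Y^1_v).
\]
With $\kappa=\max\{2,\max_y\sum_a|O_1^+(a,y)|\}$, we have
\begin{equation}\label{eq:sharp}
\E[G^\sharp\mid X]=G,\qquad\|G^\sharp\|_\infty\le\kappa^{|A|}\|G\|_\infty .
\end{equation}

Start the erasure process from $G_0=\E[g\mid X]$ and a nonempty set of blocks covering the support of $g$. Take $\beta$ from (E3), and choose $\delta>0$ with $\kappa^{b^d\delta}\le e^\beta$. For an integer $t_0\ge1$, define
\[
\tau=\min\{t\ge t_0:\ N_t\le\delta W_t\}.
\]
If $\tau>2t_0$, then $W_{t+1}>(1+\delta)W_t$ for $t_0\le t\le2t_0$, and so $W_{2t_0}\ge(1+\delta)^{t_0}$. But (E1) gives $W_{2t_0}\le2t_0N_0(4t_0\ell+1)^d$. Thus, for all large $t_0$, we have $\tau\le2t_0$ for every outcome of the coins.

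For large $j$, choose $t_0=\lfloor cj\rfloor$, with $c$ so small that $S_j$ contains all blocks within distance $2t_0\ell$ of the initial set. Define
\[
f_j=g-\mathsf E\,G_\tau^\sharp ,
\]
where $G_\tau$ is deconvolved on its $N_\tau$ blocks. This is a function of $Y^j_{S_j}$. By \eqref{eq:sharp} and (E4),
\[
\gamma_{S_j}\E[f_j\mid X]=\gamma_{S_j}(G_0-\mathsf EG_\tau)=0,
\]
so $f_j\in\K_j$.

On $\{N_\tau=0\}$ the function $G^\sharp_\tau$ is constant. On $\{N_\tau>0\}$ every earlier round contained a step, so $W_\infty\ge W_\tau\ge t_0$. On this event the stopping rule also gives $\kappa^{b^dN_\tau}\le e^{\beta W_\infty}$. With the constant $m_j=\mathsf E[G_\tau;N_\tau=0]$, it follows from \eqref{eq:sharp} and (E3) that
\[
\|g-f_j-m_j\|_\infty\le\|g\|_\infty\,\mathsf E\big[e^{\beta W_\infty};W_\infty\ge t_0\big]\le Ce^{-\beta t_0}.
\]
Since $\E f_j=0$, the same bound holds for $|\E g-m_j|$. This proves the result for large $j$. For the remaining $j$, take $f_j=0$ and increase $C$.
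\end{proof}

By Lemma~\ref{lem:mix}(b), $\|g-f_j\|\le Cj^{d/2}e^{-cj}\to0$. Every square-integrable local function of $Y$ is an $L^2$ limit of binned functions with the same support, and hence a limit in $\mathcal H$. Consequently,
\begin{equation}\label{eq:dense}
\textstyle\bigcup_j\K_j\ \text{ is dense in }\ \mathcal H_Y .
\end{equation}

\subsection{Proposition~\ref{prop:pilot}}\label{app:pilot}

We study the span of the laws on $S_0$ as the boundary labels vary. Analogous subspaces are used for tensor networks \citep{molnar18}.

\begin{proof}
Write $O=O_j$. Suppose first that $F$ is unknown.

\noindent\textbf{1. The span of the conditional laws.}
For $0\in U\subseteq S_0$, let $\mathcal V_U\subseteq(\R^k)^{\otimes S_0}$ be spanned by the vectors $\gamma_U(\cdot\mid x)\otimes\delta_{x_{S_0\setminus U}}$ as $x$ varies. We claim that $\mathcal V_{S_0}=\mathcal V_{\{0\}}$.

Let $U\ne\{0\}$. If $U$ has a lexicographically positive element, let $v$ be its largest element and put $v'=v+e$. Otherwise let $v$ be its smallest element and put $v'=v-e$. In both cases $v\ne0$, $v'\notin S_0$, and $v$ is the only neighbor of $v'$ in $U$.

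Fix $x$ off $U\cup\{v'\}$. Let $\mathbf g_a$ be the generator of $\mathcal V_{U\setminus\{v\}}$ with $x_v=a$. It does not depend on $x_{v'}$. The generator of $\mathcal V_U$ with $x_{v'}=a'$ is $\sum_aK(a,a')\mathbf g_a$, where $K(a,a')=\gamma_U(X_v=a\mid x)$.

A clique containing $v'$ can meet $U$ only in $v$. Hence $K$ and $\gamma_{\{v,v'\}}$ are both obtained from the matrix $\exp\sum_{\Delta\supseteq\{v,v'\}}\Phi_\Delta$ by positive row and column scalings. So $K$ is invertible, and $\mathcal V_U=\mathcal V_{U\setminus\{v\}}$. Iterating proves the claim:
\[
\mathcal V:=\mathcal V_{S_0}=\operatorname{span}\{\gamma_{\{0\}}(\cdot\mid z)\otimes\delta_z:\ z\in[k]^\Nb\},\qquad\dim\mathcal V=k^{|\Nb|}.
\]

\noindent\textbf{2. Operators preserving the span.}
A matrix $B$ acting at site $e$ preserves $\mathcal V$ if and only if it is diagonal. Indeed, it maps $\gamma_{\{0\}}(\cdot\mid z)\otimes\delta_z$ to $\sum_aB(a,z_e)\gamma_{\{0\}}(\cdot\mid z)\otimes\delta_{z^a}$, where $z^a$ is $z$ with label $a$ at $e$. The $k$ vectors $\gamma_{\{0\}}(\cdot\mid z^a)$ are linearly independent, by invertibility of $\gamma_{\{0,e\}}$. The image therefore lies in $\mathcal V$ exactly when $B(a,z_e)=0$ for $a\ne z_e$.

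\noindent\textbf{3. Recovery of the emissions.}
We have $\bP_\vt\varrho=O^{\otimes\bar S_j}q$, where $q=\gamma_{S_j}\varrho$ is strictly positive and has conditional laws $\gamma_U$ for $U\subseteq S_j$. The matrix in Step 1 of the algorithm thus has the same column space as $O$, by the linear independence just noted. The matrix in Step 2 has column space $O^{\otimes S_0}\mathcal V$.

Write $O=\bE\mathbf B$ with $\mathbf B$ invertible. Then $\bE\bH\bE^\top O=O\mathbf B^{-1}\bH\mathbf B$. The first residual in Step 3 vanishes exactly when $\mathbf B^{-1}\bH\mathbf B$ is diagonal. In that case its diagonal is $\mathbf 1^\top\bE\bH\mathbf B$, since $\mathbf 1^\top O=\mathbf 1^\top$. Both residuals therefore vanish for exactly one matrix,
\[
\bH=\mathbf B\diag(O^\top\zeta)\mathbf B^{-1}.
\]
Its eigenvalues are distinct, and Step 4 returns $\tilde O=O$.

\noindent\textbf{4. Recovery of $\theta$ and smoothness.}
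Whether or not $F$ is known, $\tilde q$ is now the marginal of $q$ on $S_0$. The loss \eqref{eq:lrm} vanishes at $\theta$, and only there by Part (1) of the Standing Assumption. Both singular subspaces are separated from the zero singular values. Both least squares problems have unique solutions, the eigenvalues are simple, and $\tilde q>0$. The output does not depend on the choice of orthonormal basis $\bE$, which can locally be chosen smoothly. Hence $\Xi$ is smooth near $\bP_\vt\varrho$.
\end{proof}

\subsection{Proposition~\ref{prop:single}}\label{app:single}

\begin{proof}
Write $Y_A^\times=\prod_{v\in A}Y_v$ for nonempty $A\subseteq S_0$. Translates of a monomial represent the same element of $\mathcal H$. By Lemma~\ref{lem:mix}(a) and $\E[Y^\times_A\mid X]=\rho^{|A|}\prod_{v\in A}X_v$, the Gram matrix of the distinct translation classes tends to the identity as $\rho\to0$.

We have $\partial_\theta\E Y_0Y_e=\rho^2\langle X_0X_e,T\rangle$. This inner product is positive, since by Griffiths' inequality all its terms are nonnegative and one of them is $\Var(X_0X_e)$. This proves the first claim.

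Let $z_1,\dots,z_4$ be the neighboring labels and $s=\sum_iz_i$. The condition on $f$ says that $G=\E[f\mid X]$ has the form $(x_0-\tanh\theta s)H(z)$. Let $u_i$ and $u_i'$ be the coefficients of $z_i$ and $\prod_{l\ne i}z_l$ in $H$. By spin-flip and rotation symmetry,
\[
\partial_\theta\E f=\E[s\cosh^{-2}(\theta s)H]
\]
is a fixed linear combination of $\sum_iu_i$ and $\sum_iu'_i$.

Now $\tanh\theta s=\tau_1\sum_iz_i+\tau_3\sum_i\prod_{l\ne i}z_l$, with $\tau_3=(\tanh4\theta-2\tanh2\theta)/8\ne0$. The five coefficients of degree four in $G$ are $u_1',\dots,u_4'$ and $-\tau_3\sum_iu_i-\tau_1\sum_iu_i'$. If $\nu$ is their Euclidean norm, then $|\partial_\theta\E f|\le C\nu$. The corresponding coefficients of $f$ are larger by the factor $\rho^{-4}$, and no two of these five monomials are translates. Hence $\|f\|^2\ge\rho^{-8}\nu^2/2$ for small $\rho$.
\end{proof}

\subsection{Theorem~\ref{thm:valid}}\label{app:valid}

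\begin{proof}
Write $S=S_j$ and $n'=|\Lambda'|=n(1+o(1))$. Let $\mathcal F_v$ be generated by $(X,Y)$ outside $v+\bar S$.

\noindent\textbf{1. The pilot.}
Let $\varrho_n$ be the empirical law of $X_{v+\partial S}$, $v\in\Lambda'$. The bounded vectors $\delta_{Y^j_{v+\bar S}}-\bP_\vt(\cdot,X_{v+\partial S})$ have mean zero given $\mathcal F_v$. They are therefore uncorrelated for disjoint windows, and
\[
\hat Q=\bP_\vt\varrho_n+O_P(n^{-1/2}).
\]
For all but $o(n)$ sites $v$, each value of $X_{v+\partial S}$ has probability at least some $2c>0$ given $\mathcal F_v$. The same variance argument shows that $\min_w\varrho_n(w)\ge c$ with probability tending to one. Such probability vectors form a compact set, so Proposition~\ref{prop:pilot} gives $\tilde\vt-\vt=O_P(n^{-1/2})$.

\noindent\textbf{2. The derivative.}
Differentiating $\Psi_\vt\bP_\vt=0$ shows that $\hat\bD=\bD(\varrho_n)+o_P(1)$, where $\bD(\varrho)\xi=\Psi_\vt(\partial_\xi\bP_\vt)\varrho$. This matrix is injective when $\varrho>0$. To see this, suppose $\bD(\varrho)\xi=0$. Then $(\partial_\xi\bP_\vt)\varrho=\bP_\vt\varrho'$ for some vector $\varrho'$. The identity $\Xi(\bP_\vt\varrho)=\vt$ holds on an open set of pairs $(\vt,\varrho)$. Differentiating it in $\vt$ and in $\varrho$ gives
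\[
\xi=\nabla\Xi\cdot(\partial_\xi\bP_\vt)\varrho=\nabla\Xi\cdot\bP_\vt\varrho'=0 .
\]

\noindent\textbf{3. A mixed normal limit.}
We use the characteristic function argument of \citet{bolthausen82} and \citet{comets98}. Put $\psi_v=\psi_\vt(Y^j_{v+\bar S})$, so that $\E[\psi_v\mid\mathcal F_v]=0$, and let
\[
Z_n=\frac1{\sqrt{n'}}\sum_v\psi_v,\qquad\Sigma_n=\frac1{n'}\sum_{u\approx v}\psi_u\psi_v^\top,\qquad R_n=(\varrho_n,\Sigma_n).
\]
Then $Z_n$ is bounded in $L^2$ and $R_n$ is bounded. Pass to any subsequence along which $(Z_n,R_n)$ converges in law, with limit $(Z,(\varrho,\Sigma))$.

Let $Z_n^v$ and $R_n^v$ omit all terms involving a window that meets $v+\bar S$. They are $\mathcal F_v$-measurable, and $|R_n-R^v_n|\le C/n$. For a fixed vector $s$ and a bounded Lipschitz function $\chi$,
\[
e^{is^\top Z_n}\chi(R_n)-e^{is^\top Z_n^v}\chi(R_n^v)=is^\top(Z_n-Z_n^v)\,e^{is^\top Z_n}\chi(R_n)+O(1/n).
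\]
Multiply by $\psi_v/\sqrt{n'}$, sum over $v$, and take expectations. The second term on the left contributes zero. In the limit,
\[
\E[Ze^{is^\top Z}\chi(\varrho,\Sigma)]=i\,\E[\Sigma s\,e^{is^\top Z}\chi(\varrho,\Sigma)].
\]
Thus the conditional characteristic function $\varphi$ of $Z$ given $(\varrho,\Sigma)$ satisfies $\nabla\varphi(s)=-\Sigma s\,\varphi(s)$. This holds almost surely for all rational $s$, and then for all $s$ by continuity. It follows that $\Sigma\succeq0$ and that $Z$ is conditionally $N(0,\Sigma)$.

\noindent\textbf{4. Conclusion.}
Jointly along the subsequence, $\hat\bD$ converges to the injective matrix $\bD=\bD(\varrho)$, and $\hat\Omega$ converges to $\Omega=\Sigma+j^{-1}\diag(\bP_\vt\varrho)\succ0$. Let $\hat\bA_\theta$ be the rows of $\hat\bA$ corresponding to $\theta$, with limit $\bA_\theta$. Taylor's theorem and $\hat\bA\hat\bD=\bI$ give
\begin{equation}\label{eq:lin}
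\sqrt n(\hat\theta-\theta)=\hat\bA_\theta Z_n+o_P(1).
\end{equation}
The limit is conditionally Gaussian with covariance $\bA_\theta\Sigma\bA_\theta^\top$. This is at most $\bA_\theta\Omega\bA_\theta^\top$, which is the positive definite limit of $\hat\bV$. Also $\mathbf m_n=\hat\theta+O_P(1/n)$ and $n\mathbf C_n=\hat\bV+o_P(1)$. Every subsequential limit of the quadratic form in the theorem is therefore stochastically dominated by $\chi_p^2$. All the assertions follow.
\end{proof}

\subsection{Lemma~\ref{lem:fisher}}

\begin{proof}
The score $s_n=s_n(u)$ is a bounded, centered function of $Y_\Lambda$. By Lemma~\ref{lem:mix}(d), $\E[gs_n]=\langle g,u\rangle$ for every bounded $g(Y_\Lambda)$. Taking $g=s_n$ and using Lemma~\ref{lem:mix}(b), with $L^d=n$, we obtain
\[
\E s_n^2=\langle s_n,\pr u\rangle\le(c_Ln\,\E s_n^2)^{1/2}\|\pr u\|,
\]
and hence
\begin{equation}\label{eq:scorebound}
\E s_n^2\le c_Ln\|\pr u\|^2 .
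\end{equation}
Let $g(Y)$ be bounded, local and centered, and sum its translates supported in $\Lambda$. Then $n^{-1}\E[s_n\sum_vg_v]\to\langle g,\pr u\rangle$ and $n^{-1}\E(\sum_vg_v)^2\to\|g\|^2$. Together with \eqref{eq:scorebound}, this gives
\begin{equation}\label{eq:scoreapprox}
\limsup_n\ n^{-1}\E\Big(s_n-\sum_vg_v\Big)^2\le\|\pr u-g\|^2 .
\end{equation}
Letting $g\to\pr u$ in $\mathcal H_Y$ proves the lemma.
\end{proof}

\subsection{Theorem~\ref{thm:eff}}

\begin{proof}
\noindent\textbf{1. A fixed level.}
Write $\psi=\psi_\vt(Y^j_{\bar S_j})$. By Lemma~\ref{lem:mix}(a), the limits $\bD$, $\Omega$ and $\bA_\theta$ in Appendix~\ref{app:valid} are deterministic, and $\Sigma=\langle\psi,\psi\rangle$. Put $\phi=\bA_\theta\psi$. The two limits in the theorem hold with
\[
\bV_j'=\langle\phi,\phi\rangle\preceq\bA_\theta\Omega\bA_\theta^\top=\bV_j .
\]

Let $\G_j$ be the $\Pa_j$-measurable elements of $\G$, and let $h^{(j)}$ be the orthogonal projection of $h$ onto $\G_j$. We identify a direction of $\eta$ with an element $h\in\G_j$ through $\dot O_j(y,a)=\int_yh_a\,d\bar F$. By Lemma~\ref{lem:mix}(c), $\langle\psi,\tilde h\rangle$ depends only on $h^{(j)}$. Differentiating $\E_\vt\psi_\vt=0$ and using Lemma~\ref{lem:mix}(c,d) gives, for all $\alpha\in\R^p$ and $h\in\G$,
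\begin{equation}\label{eq:sens}
\langle\psi,\alpha^\top T+\tilde h\rangle=\bD(\alpha,h^{(j)}),\qquad\langle\phi,\alpha^\top T+\tilde h\rangle=\alpha .
\end{equation}
Let $T_\star$ be the component of $\pr T$ orthogonal to $\{\pr\tilde h:h\in\G\}$. Then $\Istar=\langle T_\star,T_\star\rangle$, and \eqref{eq:sens} gives $\langle\phi,T_\star\rangle=\bI$. By the Cauchy--Schwarz inequality, $\Istar$ is invertible and $\bV'_j\succeq\Istar^{-1}$.

It remains to show that $\liminf_j\alpha^\top\bV_j^{-1}\alpha\ge\alpha^\top\Istar\alpha$ for each $\alpha$. The matrix $\bV_j^{-1}$ is a Schur complement of $\bD^\top\Omega^{-1}\bD$. So there is $h^j\in\G_j$ such that, with $u_j=\alpha^\top T+\tilde h^j$,
\[
\alpha^\top\bV_j^{-1}\alpha=\langle\psi,u_j\rangle^\top\Omega^{-1}\langle\psi,u_j\rangle=\sup_f\big\{2f^\top\langle\psi,u_j\rangle-f^\top\Omega f\big\}.
\]
Since $f^\top\psi=f$ for $f\in\K_j$, we obtain
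\begin{equation}\label{eq:var}
2\langle f,u_j\rangle-\|f\|^2-j^{-1}\E f^2\le\alpha^\top\bV_j^{-1}\alpha\le\alpha^\top\Istar\alpha\qquad(f\in\K_j).
\end{equation}

\noindent\textbf{2. The directions $h^j$ are bounded.}
This is needed only when $F$ is unknown. Optimizing the scale of $f$ in \eqref{eq:var} gives
\begin{equation}\label{eq:test}
|\langle f,u_j\rangle|\le C(\|f\|^2+\E f^2)^{1/2}\qquad(f\in\K_j),
\end{equation}
with $C$ independent of $j$. Apply this to the components of the level-one vector $\psi$. By \eqref{eq:sens} and injectivity of the level-one matrix $\bD$, the projections $(h^j)^{(1)}$ are bounded.

Let $U=\{0,e\}$, and let $\Gamma(x_{\partial U})$ be the invertible matrix $\gamma_U(\cdot,\cdot\mid x_{\partial U})$. Let $\omega_a$ be the deconvolution, as in \eqref{eq:sharp}, of the function $x\mapsto(\Gamma(x_{\partial U})^{-1})_{x_e,a}$. It is a bounded function of $Y^1$ on $\bar U\setminus\{0\}$, and
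\[
\E[\omega_a1\{X_0=a'\}\mid X_{U^c}]=1\{a=a'\}.
\]
Write $h=h^j$, and take
\[
f=\sum_a\omega_a\Big(h_a(Y_0)-\int h_a\,dF_a\Big).
\]
The preceding identity gives $\E[f\mid X_{U^c}]=0$, so $f\in\K_j$. Its support is fixed, so $\|f\|^2+\E f^2\le C|h|^2$.

By Lemma~\ref{lem:mix}(c) and the same identity, $\E[f\tilde h_0]=\sum_a\int h_a^2\,d\bar F=|h|^2$. For $v\ne0$, the function $f$ depends on $Y_v$ only through $Y_v^1$. Thus $\E[f\tilde h_v]$ is unchanged when $h$ is replaced by $h^{(1)}$ in $\tilde h_v$, and it vanishes for $v\notin\bar U$. Therefore
\[
\langle f,u_j\rangle\ge|h|^2-C|h|\big(|\alpha|+|h^{(1)}|\big).
\]
Comparison with \eqref{eq:test} shows that $\sup_j|h^j|<\infty$.

\noindent\textbf{3. Passage to the limit.}
Choose a subsequence along which $\alpha^\top\bV_j^{-1}\alpha$ tends to its lower limit and $h^j$ converges weakly to some $h\in\G$. The map $h\mapsto\tilde h$ is bounded and linear, so $u_j$ converges weakly to $u=\alpha^\top T+\tilde h$. For each fixed $f\in\bigcup_i\K_i$, \eqref{eq:var} yields
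\[
\liminf_j\alpha^\top\bV_j^{-1}\alpha\ge2\langle f,u\rangle-\|f\|^2 .
\]
By the completeness statement \eqref{eq:dense}, the supremum of the right side is $\|\pr u\|^2$. This is at least $\alpha^\top\Istar\alpha$.
\end{proof}

\subsection{Theorem~\ref{thm:bvm}}\label{app:bvm}

\begin{proof}
Fix $j$. By Appendix~\ref{app:valid}, the total variation distance between $\hat\pi_j$ and $N(\hat\theta,\hat\bV/n)$ tends to zero in probability, so we may work with the latter. For a finite signed measure $\nu$ on parameters, let $\mathsf d_n(\nu)$ be half the total variation norm of the measure
\[
\int\big[\delta_\theta(d\theta')-N(d\theta';\hat\theta(y),\hat\bV(y)/n)\big]\,\mathbb P_{\theta,F}(dy)\,\nu(d\theta,dF)
\]
in $(\theta',y)$. This is a seminorm, bounded by the total mass of $|\nu|$. The quantity to be bounded is $\mathsf d(\Pi)$, where $\mathsf d=\limsup_n\mathsf d_n$.

\noindent\textbf{1. A Gaussian inequality.}
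Let $\varphi$ be the standard normal density on $\R^p$. The $L^1$ Poincar\'e inequality \citep{pisier86} states that
\[
\int\Big|g-\int g\varphi\Big|\varphi\le\sqrt{\pi/2}\int|\nabla g|\varphi
\]
for Lipschitz $g$. Let $q$ be a compactly supported $C^1$ density. Apply the inequality to $g=\chi q/\varphi$, where $\chi$ is a $1$-Lipschitz cutoff equal to one for $|z|\le r$ and zero for $|z|\ge r+1$. This gives
\begin{equation}\label{eq:cheeger}
d_{\mathrm{TV}}(q,\varphi)\le2\int_{|z|>r}q+\int_{|z|\le r+1}|\nabla q+zq| .
\end{equation}

\noindent\textbf{2. Smooth finite-dimensional priors.}
Fix $i\ge j$ and the within-cell laws at level $i$. The remaining parameter is $(\theta,\eta)$, where $\eta$ now lists the free entries of $O_i$. Its admissible values form an open set. Let $w$ be a smooth prior density with compact support in this set. Let $p_n$ be the likelihood of $Y_\Lambda$, which is $C^1$ in $(\theta,\eta)$ by Lemma~\ref{lem:mix}(d).

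Each coordinate of $\eta$ determines a proper direction $h$, in which $h_a$ is $\lambda_a$ times a $\Pa_i$-measurable function. Collect the corresponding functions $\tilde h$ in a vector $\tilde{\mathbf h}$. For a smooth matrix function $K(\theta,\eta)$, put $u=T+K\tilde{\mathbf h}$. Since $\int\operatorname{div}_\eta(Kwp_n)\,d\eta=0$,
\begin{equation}\label{eq:parts}
\nabla_\theta\int wp_n\,d\eta=\int wp_n\,s_n(u)\,d\eta+\int p_n\{\nabla_\theta w+\operatorname{div}_\eta(Kw)\}\,d\eta .
\end{equation}

The matrix $\bV_j$ is continuous in the parameter, and so is bounded on the support of $w$. Hence, for large $C$, the event $B_n=\{\|\hat\bV\|_{\mathrm{op}}\le C\}$ has probability tending to one. On $B_n$, apply \eqref{eq:cheeger} to the posterior density of $z=\sqrt n\,\hat\bV^{-1/2}(\theta-\hat\theta)$. Use \eqref{eq:parts} and integrate over the data. The last term of \eqref{eq:parts} contributes $O(n^{-1/2})$, and so
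\[
\mathsf d_n(w)\le2\,\mathbb P_w(|z|>r)+\E_w\Big[\big|n^{-1/2}\hat\bV^{1/2}s_n(u)+z\big|;\ B_n,\ |z|\le r+1\Big]+o(1).
\]

For each parameter, \eqref{eq:lin} gives $z=-n^{-1/2}\bV_j^{-1/2}\sum_v\phi_v+o_P(1)$. The first term therefore vanishes when $n\to\infty$ and then $r\to\infty$. By \eqref{eq:scorebound}, the random variable in the second term is bounded in $L^2$, uniformly on the support of $w$. It is thus uniformly integrable. By \eqref{eq:scoreapprox}, the upper limit of its expectation at a given parameter is at most $\|\bV_j^{1/2}\pr u-\bV_j^{-1/2}\phi\|$, where squared norms are summed over components.

By \eqref{eq:sens}, $\langle\phi,u\rangle=\bI$. Since also $\langle\phi,\phi\rangle\preceq\bV_j$, the square of this norm is at most
\[
\mathcal E_K=\tr\big(\bV_j\langle\pr u,\pr u\rangle\big)-p .
\]
The reverse Fatou lemma now gives $\mathsf d(w)\le\int\sqrt{\mathcal E_K}\,w$.

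\noindent\textbf{3. General priors.}
The quantity $\mathcal E_K$ is continuous in $K$ and locally bounded. By bounded almost-everywhere approximation, the last inequality extends to bounded measurable $K$. Choosing at each parameter the best of finitely many rational matrices, and enlarging the list, we obtain
\[
\mathsf d(w)\le\int\sqrt{\mathcal E^{(i)}}\,w,\qquad\mathcal E^{(i)}=\inf_K\mathcal E_K .
\]
The function $\mathcal E^{(i)}$ is locally bounded, and $\mathsf d$ is continuous in $L^1$. The inequality therefore holds for every nonnegative integrable $w$ with compact support. Exhaust the admissible set by compact sets, and use the trivial bound on $\{\mathcal E^{(i)}>1\}$. This yields $\mathsf d(w)\le\int\min\{1,\sqrt{\mathcal E^{(i)}}\}\,w$ for every prior density $w$.

Apply this to the conditional densities of $\Pi$ given the within-cell laws. Convexity of $\mathsf d_n$ and the reverse Fatou lemma give
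\[
\mathsf d(\Pi)\le\int\min\{1,\sqrt{\mathcal E^{(i)}}\}\,d\Pi\qquad\text{for every }i\ge j.
\]
The spaces of directions used at level $i$ increase with $i$. Their union approximates every proper direction, by martingale convergence under each $F_a$, and so is dense in $\G$. Thus $\mathcal E^{(i)}\downarrow\tr(\bV_j\Istar)-p$, which proves the stated bound. It tends to zero as $j\to\infty$ by Theorem~\ref{thm:eff} and dominated convergence.
\end{proof}

\end{document}
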